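# The catapult phase when the data grows with the width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can train a network at learning rates for which its linearization diverges. For a linear network with one hidden layer and a fixed dataset, Lewkowycz et al. (2020) argued that this happens when $2<\eta\lambda_0<4$, where $\lambda_0$ is the initial curvature. We prove results for this model when the rank $r$ of the data grows with the width $n$. A deterministic stability criterion, valid at every width and for every input covariance, covers $\eta\lambda_0<32/9$ whenever $r=o(n)$. For every input covariance of rank at most $\sqrt n$, stability extends to all but a vanishing fraction of the window up to $4$. The constant $4$ is nevertheless not universal. Some datasets of rank $\sqrt n$ train above it. For whitened inputs with $r/n\to\gamma$, the catapult phase ends exactly at $\eta\lambda_0=2+2/(1+\sqrt\gamma)^2$, beyond which the curvature stays supercritical for order $n$ steps.

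## 1 Introduction

Large learning rates take wide networks outside the theory of the Neural Tangent Kernel (NTK). Lewkowycz et al. (2020) identified a mechanism behind this, the *catapult effect*: the loss rises, the curvature falls below $2/\eta$, and training converges. Their main theoretical result locates the effect at $2<\eta\lambda_0<4$ for a linear network with one hidden layer. The derivation fixes the dataset, takes the width to infinity, and uses approximate equations when there are several samples. In this work the dataset may grow with the width, and all errors are controlled.

### 1.1 Sharp results on the catapult effect are low-dimensional

Wang et al. (2022) proved convergence up to about $4/\lambda_0$ for scalar factorization, which covers one-dimensional inputs, and for rank-one factorization of an isotropic matrix. Liang and Montúfar (2025) found the exact critical step size for scalar factorization, and extended it to initializations for which a matrix problem decouples. Zhu et al. (2024) treated a quadratic model with one sample or one-dimensional inputs. More recent work studies rank-one factorization (Moon, 2026), spikes of SGD (Gess and Heydecker, 2026), and dynamics near flat minima (MacDonald and Vidal, 2026). The global theorem of Zhang and Peyré (2026) for two-layer linear networks requires small steps.

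The closest method to ours is that of Meltzer et al. (2023), who obtain boundedness from a decreasing weight norm. Applied directly to the present model, this argument requires $\eta\lambda_0<8/(r+1)$, which is subcritical once $r\ge3$.

### 1.2 One eigenvector is not enough for large datasets

The original derivation assumes that the error aligns with the top NTK eigenvector while it grows. Growth lasts only $O(\log n)$ steps. When the rank is large, this is too short to resolve nearby eigenvalues, and many slow modes can overtake one fast mode. If modes with different input variances are large at the same time, the kernel update has no definite sign. We control these interactions with a matrix inequality that does not involve the dimension or any spectral gap.

### 1.3 Our contribution: three regimes of rank

Here *stable* means that $\eta\lambda_t<4$ and the accumulated excess loss is $O(n)$ for order $n$ steps, assuming a bounded regression vector.

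**Any sublinear rank.** Training is stable for $\eta\lambda_0<32/9$, whatever the input covariance. This follows from a criterion that holds at every width (Theorem 1).

**Rank up to $\sqrt n$.** Training is stable for all but a vanishing fraction of the learning rates below $4/\lambda_0$ (Theorem 2). The same holds for any $r=o(n)$ if enough eigenvalues lie near the top. Above $4/\lambda_0$, training need not diverge (Theorem 3).

**Rank proportional to width.** For whitened inputs we find the exact end of the catapult phase, and a convergent phase beyond it (Theorem 4).

We upgrade stability to convergence, with final curvature at most $2/\eta$, when the labels vanish or the inputs are sufficiently well conditioned. For other data, our convergence statement assumes that the readout norm does not collapse.

## 2 Theoretical results

The network is $f(x)=n^{-1/2}v^Tux$. It is trained by gradient descent with learning rate $\eta$ on $L=\frac1{2m}\sum_\alpha(f(x_\alpha)-y_\alpha)^2$. Random initialization means independent $\mathcal N(0,1)$ weights. We write $\lambda_t$ for the top NTK eigenvalue, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order.

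Let $\Sigma=\frac1m\sum_\alpha x_\alpha x_\alpha^T$ have nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$, and put $\kappa=\sigma_1/\sigma_r$. Only the span of the inputs matters, so we restrict $u$ and $\Sigma$ to it. Let $\beta$ be the least-squares regression vector and $L_*$ the minimum loss. Define
$$s=\eta\sigma_1,\quad S=\Sigma/\sigma_1,\quad U=\sqrt{s/n}\,u,\quad V=\sqrt{s/n}\,v,\quad w_*=s\beta/\sqrt n,$$
$$w=U^TV,\quad e=w-w_*,\quad g=Se,\quad A=U^TU,\quad b=|V|^2,\quad K=S^{1/2}AS^{1/2}.$$
The rescaled excess loss and the curvature are
$$\ell:=e^TSe=\frac{2s^2}{n\sigma_1}(L-L_*),\qquad \eta\lambda=\|K+bS\|.$$
Gradient descent reads $U_{t+1}=U-Vg^T$ and $V_{t+1}=V-Ug$, which is a unit step on $\ell/2$. Variables without a subscript are evaluated at step $t$. The following updates are exact:
$$A_{t+1}=A-gw^T-wg^T+b\,gg^T,\tag{1}$$
$$b_{t+1}=b-2g\cdot w+g^TAg,\tag{2}$$
$$e_{t+1}=e-(A+b)g+(g\cdot w)g.\tag{3}$$

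### 2.1 Warmup: whitened inputs

For $S=I$ and $w_*=0$, equations (1) and (2) become
$$A_{t+1}=A-(2-b)ee^T,\qquad b_{t+1}=b-e^T(2I-A)e.$$
Each layer shrinks while the other has squared norm below $2$. The region $\{\|A\|<2,\ b<2\}$ is therefore invariant. If $r=o(n)$, random initialization gives $\|A_0-sI\|\to0$ and $b_0\to s$. Hence $\eta\lambda_0\to2s$, and the region corresponds to $\eta\lambda_0<4$.

For general $S$, the vectors $g$ and $e$ are not parallel. The increment of $A$ is then indefinite, and this argument fails.

### 2.2 Full model

We use two alternative conditions on upper bounds $\bar a,\bar b$ for the layers. The first allows general data, and the second uses a bound $\bar\kappa$ on the condition number.

- **(G)** $\ 3/2\le\bar b<2$ and $\bar a<\varphi(\bar b):=4\sqrt{4-2\bar b}-4(2-\bar b)$.
- **(W)** $\ \bar b<2$, $\ \kappa\le\bar\kappa$ and $\bar a(\varrho+\varrho^{-1})^2<8$, where $\varrho^4=(2\bar\kappa-\bar b)/(2-\bar b)$.

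Note that $\varphi(3/2)=2$ and $\varphi(16/9)=16/9$. We say that training *succeeds* if $\eta\lambda_t<4$ for all $t$, $L_t\to L_*$, and $\limsup\eta\lambda_t\le2$.

**Theorem 1.** *Let $\|A_0\|\le\bar a$ and $b_0\le\bar b$, and assume (G) or (W). There are $c,C>0$, depending only on $\bar a,\bar b$ (and on $\bar\kappa$ under (W)), such that the following hold whenever $|w_*|\le c$.*

*(a) For all $t\le c|w_*|^{-2}$, we have $\eta\lambda_t<4$ and $\sum_{\tau\le t}\ell_\tau\le C$.*

*(b) Outside a Lebesgue-null set of initializations, training succeeds if $w_*=0$, or if (W) holds, or if $\inf_tb_t^2>C\kappa|w_*|$.*

For random initialization, the Gaussian norm bound (Davidson and Szarek, 2001) gives
$$\|A_0\|\le s(1+\sqrt{r/n}+\xi)^2,\qquad b_0\le s(1+\xi)^2$$
with probability at least $1-2e^{-n\xi^2/2}$. If $r=o(n)$, condition (G) thus covers $\eta\lambda_0<32/9$. Condition (W) covers, for example, $\eta\lambda_0\le3.2$ when $\kappa\le2$. If $r\le\gamma n$ with $\gamma\ge(2/\sqrt3-1)^2\approx0.024$, condition (G) covers $s<2/(1+\sqrt\gamma)^2$. Theorem 4 shows that this last range is optimal.

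The proof bounds the sum of the indefinite increments. Fix $b'<2$, and put
$$R=2I-b'S,\qquad \mathcal L(X)=SX+XS-b'SXS=\tfrac12(SXR+RXS).$$

**Lemma 1.** *If $X$ is symmetric and $0\preceq A\preceq a'I-\mathcal L(X)$, then for every $\theta>0$,*
$$A\preceq\frac1{4\theta}(R+\theta S)\big(a'(RS)^{-1}-X\big)(R+\theta S).$$

*Proof.* Let $W=a'(RS)^{-1}-X$, so that $\mathcal L(W)\succeq A\succeq0$. With $M=RS^{-1}\succ0$, this gives $WM+MW\succeq0$. Testing on the eigenvectors of $W$ shows that $W\succeq0$, as in Lyapunov's classical theorem. The claim now follows from
$$4\theta\mathcal L(W)=(R+\theta S)W(R+\theta S)-(R-\theta S)W(R-\theta S).\qquad\square$$

*Proof of Theorem 1(a).* Choose $\varepsilon>0$ so that $a'=\bar a+\varepsilon$ and $b'=\bar b+\varepsilon$ still satisfy the assumed condition. We first show that, for $X\succeq0$, Lemma 1 yields $\|K\|\le2-\delta$ with a fixed $\delta>0$.

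Under (G), take $\theta=\varphi(b')/4$. The function $y\mapsto(2-b'y+\theta y)^2-2(2-b'y)$ is convex and vanishes at $0$ and $1$. Hence $(R+\theta S)^2\preceq2R$, and $\|K\|\le2a'/\varphi(b')<2$.

Under (W), the spectrum of $RS^{-1}$ lies in $[2-b',2\bar\kappa-b']$. Take $\theta$ to be the geometric mean of the endpoints. This gives the stronger bound $\|A\|\le2-\delta$.

Put $G_t=\sum_{\tau<t}g_\tau$ and $X_t=\sum_{\tau<t}e_\tau e_\tau^T$. Call $t$ *good* if $2|w_*||G_\tau|\le\varepsilon$ for all $\tau\le t$. We claim that at good times
$$b_t\le b',\qquad\|K_t\|\le2-\delta,\qquad\sum_{\tau<t}\ell_\tau\le2/\delta.\tag{4}$$
Assume this at earlier times, and sum (1) and (2) using $w=e+w_*$. Since $g^TAg\le\|K\|\ell$, we obtain
$$A_t\preceq A_0-\mathcal L(X_t)+2|w_*||G_t|I,\qquad 0\le b_t\le b_0-\delta\sum_{\tau<t}\ell_\tau+2|w_*||G_t|.\tag{5}$$
Lemma 1 then closes the induction.

At a good time, $\sqrt{\ell_t}\le\sqrt{b_t\|K_t\|}+|w_*|\le3$. So $\sum_{\tau\le t}\ell_\tau\le C:=9+2/\delta$. Since $|g|^2\le\ell$, we get $|G_{t+1}|\le\sqrt{C(t+1)}$. All times up to $c|w_*|^{-2}$ are therefore good. $\square$

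Part (b) is proved in Supplement A.

### 2.3 The whole catapult window

Because $\varphi(3/2)=2$, condition (G) allows every $s<2$ once the readout has shrunk to $b\le3/2$. We show that the first catapult achieves this without enlarging $A$. Theorem 1 then controls all later catapults, however they overlap.

Let $N$ be the number of indices $j$ with $\sigma_j\ge0.99\,\sigma_1$.

**Theorem 2.** *Consider datasets with $r=o(n)$, $|\beta|=O(1)$ and $N\ge r^2/n$. The last condition is automatic if $r\le\sqrt n$. Fix $s_+\in(7/4,2)$ and $\varepsilon'\in(0,2-s_+)$. Initialize randomly, and draw $s$ uniformly from $[7/4,s_+]$, independently of the weights. With probability tending to one, there is a time $t_*\le2\log(n/r)$ such that*
$$\max_{t\le t_*}\ell_t\ge c_0,\qquad\max_{t\le t_*}\max(\|A_t\|,b_t)\le s+\varepsilon',\qquad b_{t_*}\le3/2,$$
*where $c_0>0$ is an absolute constant. In particular, Theorem 1 applies under (G) from time $t_*$ onward.*

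The proof is in Supplement B. The first inequality says that the loss reaches order $n\sigma_1$. Since $7/4<16/9$, the two theorems together cover the whole window. Its endpoint is optimal for this class of datasets, because the class contains the single-sample model.

## 3 Additional properties of the model

### 3.1 Convergence above $4/\lambda_0$

The first layer may exceed its threshold slightly, provided that the readout is below its own.

**Lemma 2.** *For each $\bar b\in[1,2)$ there is $q>0$ with the following property. If $w_*=0$, $\kappa\le1+q$, $\|A_0\|\le2+q$ and $b_0\le\bar b$, then the weights stay bounded and $L_t\to L_*$.*

A large group of slightly slower modes can catapult first and shrink the readout. This protects a top mode that would diverge on its own.

**Theorem 3.** *There is $q>0$ such that the following holds. Take zero labels, $r=\lfloor\sqrt n\rfloor$ and $\sigma_2=\dots=\sigma_r=\sigma_1/(1+q)$. Initialize randomly, and draw $s$ uniformly from $[2+q/4,\,2+q/2]$. With probability tending to one, $\eta\lambda_0>4+q/4$, the weights stay bounded, and $L_t\to0$.*

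Both results are proved in Supplement C.

### 3.2 A phase transition at proportional rank

Let $S=I$ and $r/n\to\gamma\in(0,\infty)$, and put $a_\gamma=(1+\sqrt\gamma)^2$. Then $\eta\lambda_0\to s(1+a_\gamma)$. The value $s=2/a_\gamma$ corresponds to
$$\eta\lambda_0=2+\frac2{(1+\sqrt\gamma)^2}.$$

**Theorem 4.** *Fix $s$, assume $|\beta|=o(\sqrt n)$, and initialize randomly. Each conclusion below holds with probability tending to one, with constants independent of $n$.*

*(a) If $s<2/a_\gamma$, training succeeds. For each $\varepsilon>0$ there is $T$ such that $\eta\lambda_t\le2+\varepsilon$ for all $t\ge T$.*

*(b) If $s>2/a_\gamma$, there is $c>0$ such that $\eta\lambda_t\ge2+c$ for all $t\le cn$. For each $M$ there is $T$ such that $\sum_{t\le T}\ell_t\ge M$.*

*(c) There is $q_\gamma>0$ such that, for zero labels and $s<2/a_\gamma+q_\gamma$, the weights stay bounded and $L_t\to0$.*

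The proof is in Supplement D. Across the transition, the time needed to bring the curvature near $2/\eta$ jumps from order one to at least order $n$.

## 4 Discussion

### 4.1 The role of the constant four

For whitened inputs, the curvature is a sum of two layer contributions. The catapult phase ends when the larger contribution reaches $2/\eta$. At low rank the two are equal, which gives $4/\lambda_0$. At proportional rank they differ, and the correction is substantial: when $n=100r$, the boundary is about $3.65/\lambda_0$.

### 4.2 Other open questions

Our results fall short of a complete phase diagram in three ways. First, between $32/9$ and $4$ we treat most learning rates rather than all, and we need $N\ge r^2/n$. Second, for nonzero labels outside (W), convergence as $t\to\infty$ assumes a lower bound on $b_t$, whose probability we have not estimated. For bounded $\kappa$ and $|\beta|$, this lower bound is of order $n^{-1/4}$. Third, we do not locate the onset of divergence in Theorems 3 and 4.

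# Supplementary materials

## A Late time dynamics: proof of Theorem 1(b)

### A.1 Unstable limits are exceptional

We first show that almost no orbit converges to a fixed point whose Jacobian $J$ has an eigenvalue of modulus above one. The argument is standard (Lee et al., 2016; Ahn et al., 2022).

Since $J$ is symmetric, the space splits into orthogonal invariant subspaces $E^+$ and $E^-$. On these, the eigenvalues have modulus at least $1+4\xi$ and at most $1$, respectively. Choose a ball about the fixed point on which the Jacobian is within $\xi$ of $J$.

If the difference $d$ of two points in the ball satisfies $|d^+|\ge|d^-|$, one step preserves this inequality and multiplies $|d^+|$ by at least $1+2\xi$. So the points whose orbits remain in the ball lie on a Lipschitz graph over $E^-$, which is null. Countably many balls cover all such fixed points.

Finally, the update is polynomial, and its Jacobian at the origin is invertible because $|w_*|<1$. Preimages of null sets are therefore null.

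At a global minimum, $J$ has the eigenvalue $1-\eta\lambda$. At any other critical point, $g\ne0$ and $V=0$. There the direction $(\delta U,\delta V)=(-Myg^T,y)$, with $y\ne0$ and $M$ large, has negative curvature. Hence almost every convergent orbit ends at a global minimum with $\eta\lambda\le2$.

### A.2 The readout stays large

Let $0<\mu\le2$. Suppose that $t$ is good and that $b_\tau\ge\mu$ for $\tau\le t$. Put $F=A+bI\succeq\mu I$. At these times,
$$|g|\le\sqrt\ell\le3,\qquad|e|\le\sqrt{\kappa\ell},\qquad|w|\le4\sqrt\kappa,\qquad\|F_{\tau+1}-F_\tau\|\le C\sqrt{\kappa\ell_\tau}.$$
Equation (3) can be written as
$$g_\tau=F_\tau^{-1}(e_\tau-e_{\tau+1})+(g_\tau\cdot w_\tau)F_\tau^{-1}g_\tau.\tag{S1}$$
Sum over $\tau<t$, treating the first term by parts, and add $g_t$. This gives
$$|G_{t+1}|\le3+\frac{6\sqrt\kappa}\mu+\frac{C\kappa}{\mu^2}\sum_{\tau<t}\sqrt{\ell_\tau\ell_{\tau+1}}+\frac{4\sqrt\kappa}\mu\sum_{\tau<t}\ell_\tau\le\frac{C_1\kappa}{\mu^2}.\tag{S2}$$
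If $\mu^2\ge2C_1\kappa|w_*|/\varepsilon$, all times up to and including $t_\mu=\inf\{t:b_t<\mu\}$ are therefore good.

If moreover $t_\mu=\infty$, then $\sum\ell_t<\infty$. Insert (S1) into $\sum V_\tau g_\tau^T$ and $\sum U_\tau g_\tau$, and sum by parts again. The quantities $U,V,F^{-1}$ are bounded, with increments $O(\sqrt{\ell_\tau})$, so both series converge. The weights thus converge, and A.1 proves the third case of (b).

If $w_*=0$, every time is good and $b_t$ is nonincreasing. A positive limit of $b_t$ is covered by the case just proved. A zero limit gives $\limsup\eta\lambda_t\le2-\delta$ by (4).

### A.3 The readout becomes small

Assume (W). Choose $\mu$ small in terms of $\delta$ and $\bar\kappa$, and then choose $c\le\mu$ so that A.2 applies. It remains to treat $t_\mu<\infty$. At that time $\|A\|\le2-\delta$, $b<\mu$ and $\ell=O(\mu)$.

Put $z=S^{1/2}e$ and $H=K+bS$. The squared step length is $D=z^THz=|Ug|^2+b|g|^2$. By (3),
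$$z_{t+1}=(I-H)z+(g\cdot w)Sz,$$
and the last term has norm at most $\sqrt b\,|Ug||g|\le D/2$. While $\|H\|\le2-\delta/2$ and $\ell=O(\mu)$, it follows that
$$\ell_{t+1}\le\ell-\tfrac\delta2D+\sqrt\ell\,D+\tfrac14D^2\le\ell-\tfrac\delta4D.\tag{S3}$$
In particular, $\sum D=O(\mu)$ over these steps.

We now use the imbalance $\Delta=UU^T-VV^T$, which gradient flow conserves (Du et al., 2018). Its increment is $|g|^2VV^T-Ugg^TU^T$, of norm at most $D$. Hence
$$-O(\mu)I\preceq\Delta\preceq(2-\delta+O(\mu))I.$$
The identity $b^2=|w|^2-V^T\Delta V$ gives $b\le|w|+O(\mu)=O(\sqrt\mu)$. Therefore
$$\|H\|\le\lambda_{\max}(\Delta)+2b\le2-\delta+O(\sqrt\mu)\le2-\delta/2.$$
By induction, (S3) holds at all later times.

A bounded gradient descent sequence for a real-analytic function converges if every step lowers the function by at least a fixed multiple of the squared gradient norm (Absil et al., 2005). Section A.1 completes the proof. $\square$

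## B Early time dynamics: proof of Theorem 2

For use in Theorem 3, we let $s$ range over any fixed interval $J\subset[7/4,\,2.005]$. The assumption $s<2$ enters only in B.4. Put $\epsilon=\sqrt{r/n}$.

### B.1 Initialization

Write $A_0=s\hat A$ and $e_0=s\hat e$, where $\hat A$ and $\hat e$ do not depend on $s$. The matrix $B=(\hat A+I)S$ is self-adjoint for the inner product $2x^T(\hat A+I)^{-1}y$. We use this inner product below. Its norm is within a factor $1+o(1)$ of the Euclidean norm.

The eigenvalues of $B$ are $h_j=(2+o(1))\sigma_j/\sigma_1$. Let $c_j$ be the coordinates of $\hat e$ in an orthonormal eigenbasis. Given $u_0$, they are Gaussian with covariance $(1+o(1))I/n$. For any $p>0$ there is $M$ such that, with probability at least $1-p$ for large $n$,
$$\|\hat A-I\|,\ |\hat e|\le M\epsilon,\qquad|b_0-s|,\ |w_*|\le\frac M{\sqrt n},\qquad\sum_{j\le N}c_j^2\ge\frac N{M^2n}.\tag{S4}$$
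For the last bound, the failure probability is at most the maximum Gaussian density times the volume of a ball, which is at most $(C/M)^N$.

It suffices to show that, along any sequence of initializations satisfying (S4), the set of $s$ for which the theorem fails has measure tending to zero.

### B.2 Linear growth

Put $\rho=2s-0.999$ and $\chi=\rho^{0.48}$. For $s\in J$ and large $n$,
$$\|I-sB\|\le\rho<\chi^3,\qquad1.34s-1\le\chi,\qquad1.97s-1\ge\rho^{0.975}.$$
By concavity, the middle inequality need only be checked at $s=1.75$ and $s=2.005$. The last holds at $s=1.75$, and its left side has the larger derivative.

Call $j$ *high* if $h_j\ge1.34$. Define a real number $T=T(s)$ by
$$\sum_{j\text{ high}}c_j^2(sh_j-1)^{2T}=1,\tag{S5}$$
and put $T_0=\lfloor T\rfloor$ and $\psi=T-T_0$. By (S4), $T\to\infty$ uniformly, and
$$(1.97s-1)^T\le M\sqrt{n/N}\le M\min(\epsilon^{-2},\sqrt n).$$
Consequently,
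$$T\le1.2\log(n/r),\qquad\chi^T=O(\epsilon^{-0.99}),\qquad(\rho/\chi)^T=O(n^{0.27}).$$

Let $y_t=(I-sB)^te_0$ and $m_t=\chi^{t-T_0}$. The modes that are not high contribute $O(\epsilon\chi^t)=o(m_t)$ to $y_t$. The norm of the high part is log-convex in $t$, and is at most $sm_t$ at $t=0$ and at $t=T_0$. Thus $|y_t|\le3m_t$ for $t\le T_0$.

By (3), $e_{t+1}=(I-sB+E_t)e_t$, where
$$E_t=-(A_t-A_0+b_t-s-g_t\cdot w_t)S.$$
As long as $|e_\tau|\le4m_\tau$ for $\tau\le t$ and $m_t$ is small, (1) and (2) give $\|E_t\|\le C(Mn^{-1/2}+m_t^2)$. Therefore
$$|e_t-y_t|\le C\sum_{\tau<t}\rho^{t-\tau}(Mn^{-1/2}+m_\tau^2)m_\tau\le m_t\big(o(1)+Cm_t^2\big).\tag{S6}$$
By induction, this holds for $t\le T_0-k_0$ with a fixed $k_0$. Any fixed number of further steps keeps $A,b,e$ bounded.

### B.3 Most learning rates select one band

The summands of (S5) form a probability distribution on the high eigenvalues. Let $\bar h(s)$ be its mean. Differentiating (S5) gives $\mathbb E\,\phi(h)=0$, where
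$$\phi(h)=\frac{Th}{sh-1}+T'\log(sh-1).$$
Hence $cT\le-T'\le CT$, and $\phi'\le-T/10$. It follows that
$$\bar h'(s)=2\operatorname{Cov}(h,\phi(h))\le-\tfrac T5\operatorname{Var}(h).$$
So $\bar h$ is monotone and bounded, and $\int_J\operatorname{Var}(h)\,ds\to0$.

The bounds on $T'$ also show that $T$ varies by a bounded factor on $J$. For intervals $J_1\subset J$ and $J_2\subset[0,1]$, they give
$$\big|\{s\in J_1:\psi(s)\in J_2\}\big|\le C|J_1||J_2|+o(1).\tag{S7}$$

Next consider the single-sample map of Lewkowycz et al.,
$$\Phi(\zeta,l)=\big((1-l+\zeta^2)\zeta,\ l+\zeta^2(l-4)\big).$$
For $\Lambda>2$, its fixed point $(0,\Lambda)$ has multipliers $1-\Lambda$ and $1$. Poincaré's parametrization of the unstable curve (see Hubbard, 2005) gives unique entire functions $Z,Y$, depending continuously on $\Lambda$, such that
$$\Phi(Z(x),Y(x))=\big(Z((1-\Lambda)x),\,Y((1-\Lambda)x)\big),\qquad Z(0)=0,\quad Z'(0)=1,\quad Y(0)=\Lambda.$$
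By uniqueness and the symmetry $\zeta\mapsto-\zeta$, the function $Z$ is odd. Put
$$x_k=\tfrac\Lambda2(\Lambda-1)^{-\psi}(1-\Lambda)^k,\qquad k\in\mathbb Z.$$
Call $(\Lambda,\psi)$ *regular* if $Z(x_k)\ne0$ for every $k$. Since $Z$ has countably many zeros, each $\Lambda$ has only countably many irregular $\psi$.

Suppose that the failure sets have measure bounded below along a subsequence. Remove sets of vanishing measure so that $\operatorname{Var}(h)\to0$ uniformly on them. Pass to a further subsequence on which $\bar h$ converges pointwise, by Helly's theorem, and on which the images of their Lebesgue measures under $s\mapsto(s,\psi)$ converge weakly.

The limit measure is nonzero and has bounded density by (S7). Its support therefore contains an interior point $(s,\psi)$ at which $\lim\bar h$ is continuous, with value $h$, and for which $(sh,\psi)$ is regular. We obtain failing values $s_n\to s$ with
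$$\bar h\to h\in[1.34,2],\qquad\psi_n\to\psi,\qquad\operatorname{Var}\to0.$$
Put $\Lambda=sh$. We show that these values do not fail.

### B.4 The first catapult

Let $\xi$ be the unit vector along $y_{T_0}$, and let $P$ project onto its orthogonal complement. Vanishing variance gives $S\xi=\frac h2\xi+o(1)$. It also gives $y_{T_0+k}=\frac2hx_k\xi+o(1)$ for each fixed $k\le0$.

We use the following observation twice. Suppose that $d_k\ge0$, that $d_k=O(\chi^{3k})$ as $k\to-\infty$, and that
$$d_{k+1}\le\rho d_k+C\chi^k\sum_{j\le k}\chi^jd_j\qquad(k\le k_1).\tag{S8}$$
Then $d_k=0$ for $k\le k_1$. Indeed, $M_k=\sup_{j\le k}\rho^{-j}d_j$ satisfies $M_{k+1}\le(1+C\chi^{2k})M_k$, and $M_k\to0$ as $k\to-\infty$.

First take $d_k=\limsup_n|Pe_{T_0+k}|$, which is $O(\chi^{3k})$ by (S6). We have $PS=PSP+o(1)$ and $PB=PBP+o(1)$. For $t\le T_0+k_1$, equation (1) gives
$$\|P(A_t-A_0)\|\le C\sum_{\tau<t}m_\tau|Pe_\tau|+o(1).$$
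The scalar terms in $E_t$ are $O(m_t^2)+o(1)$. Thus (S8) holds for every fixed $k_1$, and $d_k=0$.

Along a further subsequence, for each fixed $k$ we now have
$$g_{T_0+k}=\zeta_k\xi+o(1),\qquad A_{T_0+k}=sI-(s-\alpha_k)\xi\xi^T+o(1),\qquad b_{T_0+k}\to\tilde b_k.$$
Here $\alpha_k,\tilde b_k\to s$ as $k\to-\infty$. By (1) and (2), each step multiplies $\alpha_k-\tilde b_k$ by $1-\zeta_k^2$, so $\alpha_k=\tilde b_k$. With $l_k=h\tilde b_k$, equations (1)–(3) become $(\zeta_{k+1},l_{k+1})=\Phi(\zeta_k,l_k)$. In particular,
$$4-l_k=(4-\Lambda)\prod_{j<k}(1+\zeta_j^2).\tag{S9}$$

The orbit $(Z(x_k),Y(x_k))$ satisfies the same identity. So $d_k=|\zeta_k-Z(x_k)|$ satisfies (S8). It is $O(\chi^{3k})$ by (S6), because $x_k=O(\chi^k)$ and $Z$ is odd. Hence $\zeta_k=Z(x_k)$, which never vanishes.

Since $s<2$, we have $\Lambda<4$. By (S9), the nonnegative sequence $l_k$ decreases and $\sum\zeta_k^2<\infty$. If its limit exceeded $2$, the nonzero sequence $\zeta_k$ would eventually grow geometrically. Therefore
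$$\alpha_k=\tilde b_k\le s,\qquad\lim_{k\to\infty}\tilde b_k\le2/h\le2/1.34<3/2.$$

Also $Z(x)=x+O(x^3)$ uniformly in $\Lambda$, and $|x_{k+1}/x_k|\le3$. Some $\zeta_k^2$ thus exceeds an absolute positive constant, and $\ell_{T_0+k}\to2\zeta_k^2/h$. At times before $T_0-k'$, both $\|A_t\|$ and $b_t$ are at most $s+o(1)+C\chi^{-2k'}$.

All the conclusions therefore hold with $t_*=T_0+k$ for a large fixed $k$. This contradicts the choice of $s_n$. $\square$

## C Beyond the threshold of the first layer

**Proof of Lemma 2.** Constants here depend only on $\bar b$. Put $b'=(2+\bar b)/2$ and $\theta=2-b'$. Suppose that $b_t$ first exceeds $b'$ at time $t_1$. Let $t_0<t_1$ be the last time with $b_t\le\bar b$.

For $t\le t_1$, apply Lemma 1 with $a'=2+q$ and $X=X_t$. Here $S=I+O(q)$ and $R=\theta I+O(q)$. Dropping $X_t$ gives $\|A_t\|\le3$, so $x_t:=|e_t|^2\le6$ for $t<t_1$. Keeping the last term of $X_t$ gives
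$$N_t:=(2+C_2q)I-A_t\succeq\theta\,e_{t-1}e_{t-1}^T,$$
where $e_{-1}=0$. Put $D_t=e_t^TN_te_t$, so that $|N_te_t|^2\le3D_t$. For $t<t_1$, equations (2) and (3) read
$$b_{t+1}-b_t=-D_t+O(q)x_t,\qquad e_{t+1}=-(1+b_t-x_t)e_t+N_te_t+O(q)|e_t|.$$

Take the inner product of the second equation with $e_{t+1}$, and use $\theta(e_t\cdot e_{t+1})^2\le D_{t+1}$. This gives
$$x_{t+1}^2\le C(D_t+D_{t+1}+q^2x_t).$$
For $t_0<t<t_1$ we have $1+b_t\in[2,3]$, so the same equation also gives
$$x_{t+1}\ge2x_t-3x_t^2-C(D_t+q^2x_t).$$
Sum this over $t_0<t<t_1$, and bound the squares by the previous inequality. For small $q$, we obtain $\sum x_t\le C+C\sum D_t$. Consequently,
$$b'-\bar b<b_{t_1}-b_{t_0}\le Cq\Big(1+\sum D_t\Big)-\sum D_t\le Cq,$$
which is false for small $q$.

Thus $b_t\le b'$ at all times. Lemma 1 then bounds $A_t$ and gives $X_t\preceq a'(RS)^{-1}$, so $e_t\to0$. $\square$

**Proof of Theorem 3.** Take $q\le0.01$ from Lemma 2 with $\bar b=3/2$. Then $N=r$, and B.1–B.3 apply.

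The single Gaussian coordinate $c_1$ is $O(n^{-1/2})$ in probability, while $N=r$ gives $\rho^T=O(n^{0.26})$. The top mode thus has vanishing weight in (S5). It follows that $h=2/(1+q)$ and $\Lambda=sh<4$, which is all that B.4 requires.

With probability tending to one, we therefore reach $\|A_{t_*}\|\le2+q$ and $b_{t_*}\le3/2$. Lemma 2 gives convergence. Finally, $\eta\lambda_0=2s+o(1)$. $\square$

## D Proportional rank: proof of Theorem 4

We use the Marchenko–Pastur theorem and convergence of the top eigenvalue (Bai and Silverstein, 2010). The moments of $u_0u_0^T/n$ converge to those of a law with no atoms away from zero and with upper edge $a_\gamma$. Its norm converges to $a_\gamma$.

Since $v_0$ is independent of $u_0$, concentration of Gaussian quadratic forms gives
$$w_0^TA_0^jw_0=V_0^T(U_0U_0^T)^{j+1}V_0\to\int y^j\,\nu(dy)$$
in probability. The measure $\nu$ has no atoms, and its support has upper edge $sa_\gamma$.

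Over any fixed number of steps, the labels change $(A,b,w)$ by $o(1)$. With zero labels, $w_t$ is a polynomial in $A_0$ applied to $w_0$. By induction, its coefficients converge to those of a deterministic polynomial $p_t$, and
$$b_t\to\tilde b_t,\qquad w_t\cdot w_\tau\to c_{t\tau}=\int p_tp_\tau\,d\nu,\qquad\ell_t\to x_t:=c_{tt}.$$
Equations (1) and (3) give $p_0=1$ and
$$p_{t+1}(y)=(1-y-\tilde b_t+x_t)p_t(y)+\sum_{\tau<t}(2-\tilde b_\tau)c_{t\tau}p_\tau(y).\tag{S10}$$

**Claim.** *If $\sum x_t<\infty$, then $\tilde b_t$ has a limit $\tilde b\ge0$, and $sa_\gamma+\tilde b\le2$.*

*Proof.* In the zero-label updates, $M_t=\|2I-A_t\|+|2-b_t|$ satisfies $M_{t+1}\le(1+\ell_t)M_t$ and $|b_{t+1}-b_t|\le M_t\ell_t$. Hence $\tilde b_t$ converges.

The rest of the argument adapts the construction of Jost functions in scattering theory. Regard $p_t$ as a monic polynomial of degree $t$ in $z=1-\tilde b-y$. Fix $\xi>0$. Put $\epsilon_t=\tilde b-\tilde b_t+x_t$, and choose $t_0$ with $|\epsilon_t|\le\xi$ for $t\ge t_0$. On $\Omega=\{|z|>1+2\xi\}\cup\{\infty\}$, define
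$$\pi_t=z^{\min(t,t_0)}\prod_{t_0\le\tau<t}(z+\epsilon_\tau),\qquad f_t=p_t/\pi_t.$$
Each $f_t$ is bounded and analytic on $\Omega$, with $f_t(\infty)=1$. For $t\ge t_0$, equation (S10) gives
$$|f_{t+1}-f_t|\le C\sum_{\tau<t}\sqrt{x_tx_\tau}\,(1+\xi)^{\tau-t}|f_\tau|.$$
The coefficients on the right are summable over $(t,\tau)$. By Grönwall's inequality, $f_t$ converges uniformly to an analytic function $f$ with $f(\infty)=1$.

So $|p_t|\to\infty$ on $\Omega$, except possibly at the countably many zeros of $f$. On the other hand, $\sum\int p_t^2\,d\nu<\infty$ forces $p_t\to0$ at $\nu$-almost every point. Since $\nu$ has no atoms, it gives no mass to $\{y:|1-\tilde b-y|>1+2\xi\}$. Letting $\xi\to0$ proves the claim. $\square$

*Part (a).* Theorem 1 applies under (W) with $\bar\kappa=1$. It gives success and $\sum x_t<\infty$. By the claim, we can choose $T$ with $sa_\gamma+\tilde b_T<2+\varepsilon/2$.

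Up to time $t_\mu$, the sums $G_t$ are bounded by (S2). Summing (1) and (2) as in (5) then gives $\|A_t\|\le\|A_0\|+o(1)$ and $b_t\le b_T+o(1)$, uniformly for $T\le t\le t_\mu$. After $t_\mu$, Section A.3 gives $\eta\lambda_t<2$.

*Part (b).* The matrices $U_t$ and $U_0$ agree on the orthogonal complement of $g_0,\dots,g_{t-1}$. So $\eta\lambda_t\ge\|A_t\|$ is at least the $(t+1)$-st largest eigenvalue of $A_0$. Since $sa_\gamma>2$, this eigenvalue exceeds $2+c$ for all $t\le cn$ when $c$ is small. The claim also forces $\sum x_t=\infty$, which proves the second assertion.

*Part (c).* Fix $\bar b\in[1,2)$ with $\bar b>2/a_\gamma$. For $q_\gamma$ small, the initialization satisfies the hypotheses of Lemma 2 with probability tending to one. $\square$
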